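# Distribution-Free Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study principal component analysis (PCA) when the data have finite second moments and nothing more is assumed outside the subspace we compete with. In this model the covariance matrix cannot be estimated at any uniform rate, and guarantees based on equivalence of moments do not apply. We give polynomial-time algorithms whose error depends on the tails of the data only along the comparator subspace. The bounds are dimension-free, contain no extra logarithmic factors, and tolerate adversarial corruptions. Matching lower bounds determine the minimax rate for the leading eigenvector when the data have $p>2$ moments along it, with a change of regime at $p=4$. In particular, a bounded principal component can be recovered at the Gaussian rate even if all other directions only have finite variance. The main idea comes from off-policy learning: a pessimistic reward estimator needs to be accurate only at the comparator.

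## 1 Introduction

PCA looks for the $k$-dimensional subspace that captures the most variance of a random vector $X$. For heavy-tailed data, the standard theory assumes that the $L_4$ and $L_2$ norms of $\langle X,v\rangle$ are equivalent in *every* direction $v$. This is a strong requirement for a method whose purpose is to discard most directions as noise.

Dropping it causes real difficulties. Take $n$ samples of $X=(\varepsilon,\sqrt{2n}\,\varepsilon' I)$, where the signs $\varepsilon,\varepsilon'$ and $I\sim\mathrm{Bernoulli}(1/(4n))$ are independent. The covariance is $\mathrm{diag}(1,1/2)$, and the principal component is bounded. Yet with probability at least $1/5$, empirical PCA prefers the wrong axis. With probability at least $3/4$ the second coordinate is zero throughout the sample, so no covariance estimator is uniformly consistent. The question we address is how well PCA can be solved in this situation. To our knowledge, the optimal rates were unknown even with unlimited computation.

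We determine these rates and attain them in polynomial time. Let $\alpha=(\text{effective rank}+\log(1/\delta))/n$, where $\delta$ is the failure probability, and let $g$ be the eigengap. Suppose that the variance and the $p$-th moment of $X$ along the leading eigenvector are of constant order. The minimax squared error for this eigenvector is then of order

$$
\frac{\alpha^{1-2/p}}{g}\quad\text{for }2<p\le 4,\qquad\qquad\Big(\frac{\alpha}{g^2}\Big)^{1-2/p}\quad\text{for }4\le p\le\infty,
$$

whenever these quantities are at most one. The familiar rate $\alpha/g^2$ is the endpoint $p=\infty$. The upper bounds follow from inequalities that hold for every distribution with finite second moments and for every $k$.

Our starting point is the work of Gabbianelli, Papini and Neu (2022) on online learning with off-policy feedback. They observed that, for nonnegative rewards, the implicit exploration (IX) estimator (Kocák et al., 2014; Neu, 2015) is pessimistic and behaves like the Prod update of Cesa-Bianchi et al. (2007). As a result, the regret involves only the second moment of the comparator's reward estimates, and no confidence intervals are needed. A high-probability version for offline learning appears in Gabbianelli et al. (2024). Captured variance is also a nonnegative reward, and a heavy-tailed direction plays the role of a poorly covered action. The new difficulties are to make the pessimism uniform over all subspaces without moment assumptions, to optimize the resulting nonconvex objective, and to localize the argument for fast rates.

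The closest literature is that on robust covariance estimation. Under equivalence of moments, Mendelson and Zhivotovskiy (2020), Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2024) obtain optimal or nearly optimal rates with estimators that are not known to be efficiently computable. Oliveira, Rico and Thompson (2026) treat tensors. Efficient estimators (Minsker, 2018; Cherapanamjeri et al., 2020) have weaker rates at high confidence and also need higher moments in all directions. So do the robust PCA algorithms of Kong et al. (2020) and Jambulapati et al. (2024).

Under $L_4$–$L_2$ equivalence, the last of these papers captures a $1-\epsilon$ fraction of the optimal variance from $O((d\log d+\log(1/\delta))/\epsilon^3)$ samples, of which an $O(\epsilon^2)$ fraction is corrupted. Our first theorem needs $O((d+\log(1/\delta))/\epsilon^2)$ samples and uses the assumption only on the principal subspace, although their algorithm is faster. Methods for elliptical data (Han and Liu, 2018) replace moments by symmetry, which we do not assume. Our aim is closer to the distribution-free view of regression taken by Mourtada et al. (2022).

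Several of our tools have precedents. Maximizing a robust measure of scale goes back to Li and Chen (1985). McCoy and Tropp (2011) do so by semidefinite programming and rounding, and Lecué and Neirac (2023) study robust versions of the relaxation used for sparse PCA (see also Vu et al., 2013). Catoni and Giulini (2017) estimate a quadratic form from below under a bound on $\mathbb E\|X\|^4$, and we use the PAC-Bayesian smoothing method of that work and of Audibert and Catoni (2011). Depersin and Lecué (2022) transfer deviation bounds from vectors to matrices by random rounding, and Duchi and Namkoong (2019) obtain comparator-variance bounds from convex objectives. Our main technical novelty is a smoothing distribution built from the estimator's own bias, which removes both the moment assumptions and the logarithms.

**Notation.** We write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$ and $\|\cdot\|_F$ for the associated norm. The set of rank-$k$ orthogonal projectors is $\mathcal P_k$, and its convex hull is $\mathcal F_k=\{0\preceq M\preceq I:\mathrm{Tr}M=k\}$. The letter $C$ denotes absolute constants that may change between occurrences.

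## 2 Preliminaries

Let $X\in\mathbb R^d$ have second-moment matrix $\Sigma=\mathbb E[XX^\top]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. (An unknown mean can be removed by differencing pairs of samples.) Fix $k<d$ with $\lambda_k>0$, and $\delta\in(0,1/8]$. The protocol is as follows:

1. Independent copies $X_1,\dots,X_n$ of $X$ are drawn.
2. An adversary inspects them and replaces at most $m$ of them, producing $Y_1,\dots,Y_n$.
3. The learner, who knows $m$, observes $Y_1,\dots,Y_n$ and outputs $\widehat P\in\mathcal P_k$.

The *reward* of a matrix $M\succeq0$ is $r(M)=\langle M,\Sigma\rangle=\mathbb E[X^\top MX]$. Let $P^*$ project onto $k$ leading eigenvectors of $\Sigma$. We write $\mathcal E(M)=r(P^*)-r(M)$ for the regret and $g=\lambda_k-\lambda_{k+1}$ for the gap. The tails of a comparator $Q\in\mathcal P_k$ are measured by

$$K_p(Q)=\big(\mathbb E\|QX\|^p\big)^{2/p},$$

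with $K_\infty(Q)=\operatorname{ess\,sup}\|QX\|^2$. This is our analogue of the coverage ratio. Finally, define

$$d_k=\sum_j\min\{1,\lambda_j/\lambda_k\},\qquad \alpha=\frac{d_k+\log(1/\delta)+m}{n}.$$

Thus $d_1=\mathrm{Tr}\Sigma/\lambda_1$ is the effective rank, and $d_1\le d_k\le d$.

In the eigenbasis of $\Sigma$, every $M\in\mathcal F_k$ satisfies $\sum_{j\le k}(1-M_{jj})=\sum_{j>k}M_{jj}$. Therefore

$$\mathcal E(M)\ge\sum_{j>k}(\lambda_k-\lambda_j)M_{jj}.\tag{1}$$

Since $\mathrm{Tr}M^2\le k$, it follows for $g>0$ that

$$\|M-P^*\|_F^2\le2\langle M,I-P^*\rangle\le 2\mathcal E(M)/g.\tag{2}$$

## 3 Algorithm and main results

We first assume that a bound on the dimension is known. Section 3.2 removes this assumption, and Section 3.3 obtains faster rates for comparators with more than four moments.

### 3.1 Known dimension

For $u\ge0$ and $\gamma>0$, let

$$\psi_\gamma(u)=\frac{u}{1+\gamma u},\qquad h_\gamma(u)=u-\psi_\gamma(u)=\frac{\gamma u^2}{1+\gamma u}.$$

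The map $\psi_\gamma$ turns an importance weight $1/\pi$ into the IX weight $1/(\pi+\gamma)$. Our reward estimator and its bias on clean data are

$$\widetilde r_\gamma(M)=\frac1n\sum_{i=1}^n\psi_\gamma(Y_i^\top MY_i),\qquad B_\gamma(M)=\mathbb E\,h_\gamma(X^\top MX).$$

We allow $\gamma=\infty$, with $\psi_\infty=0$.

> **Algorithm 1: IX-PCA.** Input: a penalty $L>0$.
>
> 1. Find $(\widehat M,\widehat\gamma)$ maximizing $\widetilde r_{3\gamma}(M)-L/(\gamma n)$ over $M\in\mathcal F_k$ and $\gamma\in(0,\infty]$.
> 2. Diagonalize $\widehat M=O\,\mathrm{diag}(\mu)\,O^\top$, and find $P^\circ\in\mathcal P_k$ whose diagonal is $\mu$.
> 3. For each $\sigma$ in a 4-wise independent family of sign vectors, set $P_\sigma=O\,\mathrm{diag}(\sigma)P^\circ\,\mathrm{diag}(\sigma)\,O^\top$.
> 4. Output the projector $\widehat P$ among these that maximizes $\widetilde r_{\widehat\gamma}$.

Step 1 is a concave program in $(M,b)$ with $b=1/\gamma$, because $\psi_{3/b}(u)=bu/(b+3u)$ is jointly concave. The projector in Step 2 exists by the theorem of Horn (1954), which implies that every vector in $[0,1]^d$ with sum $k$ is the diagonal of a real rank-$k$ projector. It can be built with $d-1$ plane rotations (Chan and Li, 1983). The family in Step 3 can be chosen of size $O(d^2)$ (Alon et al., 1986).

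The algorithm is thus deterministic and runs in polynomial time. We treat all convex programs as solved exactly; an additive optimization error $\zeta$ adds $O(\zeta)$ to the regret bounds.

**Theorem 3.1.** *Let $t=\log(3/\delta)$, and define*
$$e_L(Q)=\min_{\gamma\in(0,\infty]}\Big\{6B_\gamma(Q)+\frac{2L}{\gamma n}\Big\}.$$

*(a) If $L\ge720d+18t+m$, then for any fixed $Q\in\mathcal P_k$, with probability at least $1-\delta$,*
$$r(Q)-r(\widehat P)\le e_L(Q).$$

*(b) If $L\ge1440d_k+18t+m$, then $\mathcal E(\widehat P)\le2e_L(P^*)$ with probability at least $1-\delta$.*

*Moreover, for every $p\in(2,4]$,*
$$e_L(Q)\le 8K_p(Q)\,(L/n)^{1-2/p}.\tag{3}$$

For $p=4$, part (b) gives regret of order
$$\sqrt{\frac{\mathbb E\|P^*X\|^4\,\big(d_k+\log(1/\delta)+m\big)}{n}}.$$
The algorithm does not need to know $p$, $K_p$ or the scale of the data. Part (a) remains informative when $P^*$ is itself very heavy-tailed, since the learner also competes with every better-behaved subspace.

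### 3.2 Unknown effective dimension

The quantity $d_k$ may be dominated by events that never occur in the sample, so we cannot estimate it. We can nevertheless adapt to it.

Suppose that we have two blocks of $n$ points, and let $t=\log(5/\delta)$. Run Algorithm 1 on the first block with $L_j=2^j(18t+m)$ for $j=1,\dots,J$, where $J$ is the first index with $L_J\ge n$. This yields pairs $(P_j,\gamma_j)$. Output the $P_j$ with the largest score
$$S_j=\widetilde r^{\,\prime}_{\gamma_j}(P_j)-\frac{L_j}{\gamma_jn},$$
where $\widetilde r^{\,\prime}$ is computed on the second block.

**Theorem 3.2.** *Suppose that the corrupted first block is independent of the clean second block, as is automatic when $m=0$. Then for every $p\in(2,4]$, with probability at least $1-\delta$,*
$$\mathcal E(\widehat P)\le CK_p(P^*)\,\alpha^{1-2/p}.$$
*If $g>0$, this implies $\|\widehat P-P^*\|_F^2\le CK_p(P^*)\,\alpha^{1-2/p}/g$.*

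This is the only result in which we restrict the adversary.

### 3.3 Comparators with lighter tails

The IX estimator shrinks every observation, so its bias is of order $\gamma$ even for a bounded comparator. To benefit from more than four moments, we leave values below a threshold $\tau$ untouched:
$$\varphi(u)=u-h_\gamma\big((u-\tau)_+\big).$$
This function is still concave. Let $\widehat M$ maximize $\sum_i\varphi(Y_i^\top MY_i)$ over $\mathcal F_k$, and let $\widehat P$ project onto $k$ leading eigenvectors of $\widehat M$.

**Theorem 3.3.** *Suppose that $g>0$ and $0\le\gamma\tau\le g/(80\lambda_1)$, and write $u^*=\|P^*X\|^2$. With probability at least $1-\delta$,*
$$\|\widehat P-P^*\|_F^2\le\frac Cg\Big(\mathbb E\big[h_\gamma(u^*)\mathbb 1\{u^*>\tau\}\big]+\frac\alpha\gamma\Big).\tag{4}$$
*In particular, let $p\in[4,\infty]$, $K=K_p(P^*)$ and $\bar g=g/\lambda_1$. The choice $\tau=K(\bar g^2/\alpha)^{2/p}$ and $\gamma=\bar g/(80\tau)$ gives*
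$$\|\widehat P-P^*\|_F^2\le C\,\frac{K}{\lambda_1}\Big(\frac{\alpha}{\bar g^2}\Big)^{1-2/p}.\tag{5}$$

The second statement remains true if $K$ and $\alpha$ are replaced throughout by upper bounds and $\bar g$ by a lower bound. For $k=1$ and $K_\infty(P^*)=O(\lambda_1)$, the error is $O(\lambda_1^2\alpha/g^2)$, as for Gaussian data. The remaining coordinates may depend arbitrarily on the principal one and need no moment beyond the second.

## 4 Analysis

Here we develop the main tools and prove Theorem 3.1. Theorems 3.2 and 3.3 are proved in Appendices A and B.

We use the following elementary facts, for $c\ge1$ and $q\in[1,2]$:

- $\psi_\gamma$ is increasing, concave and at most $1/\gamma$. It satisfies $\psi_a\circ\psi_b=\psi_{a+b}$ and $\psi_a(su)=s\psi_{as}(u)$ for $s>0$.
- $h_\gamma$ is increasing and convex. It satisfies $h_{c\gamma}\le ch_\gamma$, $\;ch_\gamma(u)\le h_\gamma(cu)\le c^2h_\gamma(u)$, and $h_\gamma(u)\le\gamma^{q-1}u^q$.

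We also use two inequalities, valid for $z\ge0$:
$$e^{\psi_{1/2}(z)}\le1+z,\qquad e^{-z}\le1-\psi_1(z).\tag{6}$$
The first is the link between IX and Prod exploited by Gabbianelli et al. (2022).

**Lemma 4.1.** *For fixed $M\succeq0$ and $\gamma$, each of the following holds with probability at least $1-e^{-t}$:*
$$\widetilde r_\gamma(M)\le r(M)+\frac{t+m}{\gamma n},\qquad \widetilde r_\gamma(M)\ge r(M)-2B_\gamma(M)-\frac{t+m}{\gamma n}.$$

*Proof.* Let $u=X^\top MX$. By (6),
$$\mathbb Ee^{2\gamma\psi_\gamma(u)}\le e^{2\gamma\mathbb Eu},\qquad \mathbb Ee^{-\gamma\psi_\gamma(u)}\le e^{-\gamma\mathbb E\psi_{2\gamma}(u)}.$$
Apply Markov's inequality to the products over the clean sample, and use $h_{2\gamma}\le2h_\gamma$. Corruptions change $\widetilde r_\gamma$ by at most $m/(\gamma n)$. ∎

The next lemma shows that random rounding only changes the constant in front of $\gamma$.

**Lemma 4.2.** *If $N\succeq0$ and $\sigma$ is a vector of 4-wise independent uniform signs, then $\mathbb E\,\psi_\gamma(\sigma^\top N\sigma)\ge\psi_{3\gamma}(\mathrm{Tr}N)$.*

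*Proof.* The variable $V=\sigma^\top N\sigma\ge0$ has mean $\nu=\mathrm{Tr}N$ and second moment $\nu^2+2\sum_{i\ne j}N_{ij}^2\le3\nu^2$. By Cauchy–Schwarz,
$$\nu^2\le\mathbb E[\psi_\gamma(V)]\;\mathbb E[V(1+\gamma V)]\le\mathbb E[\psi_\gamma(V)]\;\nu(1+3\gamma\nu).\qquad∎$$

Our main lemma says that the estimator is pessimistic for all matrices and all $\gamma$ at once.

**Lemma 4.3.** *Let $X$ be any random vector with finite second moments. Fix a subspace $U$ and $\lambda>0$, and let $\Pi$ project onto $U^\perp$. Set*
$$W=\lambda\Pi,\qquad D=\dim U+\frac{\mathbb E\|\Pi X\|^2}{2\lambda}.$$
*With probability at least $1-2e^{-t}$, for all $M\succeq0$ and all $\gamma\in(0,\infty]$,*
$$\widetilde r_\gamma(M)\le r(M)+\langle M,W\rangle-\frac{B_\gamma(M)}{18}+\frac{720D+18t+m}{\gamma n}.$$

*Proof.* The case $\gamma=\infty$ is trivial. We will show that, for all $M\succeq0$,
$$\sum_i\psi_9(X_i^\top MX_i)\le n\langle M,\Sigma+W\rangle-\frac n2B_1(M)+80D+2t.\tag{7}$$
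The lemma follows by applying (7) to $\gamma M/9$, dividing by $\gamma n/9$, using $h_{\gamma/9}\ge h_\gamma/9$, and adding $m/(\gamma n)$ for the corruptions.

Let $U_0=U\cap\ker\Sigma$. Almost surely, both sides of (7) depend only on the restriction of the quadratic form $M$ to $U_0^\perp$. We may therefore assume that $U_0=\{0\}$.

*Step 1: the smoothing distribution.* Define
$$\Phi(\theta)=\frac n2\,\mathbb E\,h_1(\langle\theta,X\rangle^2).$$
This function is even, convex, and positive on $U\setminus\{0\}$. It also satisfies $\Phi(\theta/\sqrt s)\le\Phi(\theta)/s$ for $s\ge1$. Hence $Z_U=\int_Ue^{-\Phi}$ is finite.

Let $\xi=\xi_U+\xi_\perp$, where $\xi_U$ has density $e^{-\Phi}/Z_U$ on $U$ and $\xi_\perp$ has density $e^{-n\lambda\|\cdot\|^2}/Z_\perp$ on $U^\perp$. The two parts are independent of each other and of the data.

The scaling inequality gives $\int_Ue^{-\Phi/s}\le s^{\dim U/2}Z_U$. By Jensen's inequality, $(1-1/s)\,\mathbb E\Phi(\xi_U)\le\frac12\dim U\cdot\log s$. Letting $s\downarrow1$ yields $\mathbb E\Phi(\xi_U)\le\frac12\dim U$.

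Convexity and the growth bound on $h_1$ give $h_1((a+b)^2)\le8h_1(a^2)+8h_1(b^2)$. Since $\xi_\perp$ is Gaussian with covariance $\Pi/(2n\lambda)$, the variable $w=\langle\xi,X\rangle^2$ satisfies
$$n\,\mathbb Eh_{10}(w)\le80\big(2\,\mathbb E\Phi(\xi_U)+n\,\mathbb E\langle\xi_\perp,X\rangle^2\big)\le80D.\tag{8}$$

*Step 2: an exponential inequality.* Let $f(u)=u-h_1(u)/2$, which is concave and 1-Lipschitz. Define
$$G(\theta)=\sum_i\psi_{3/2}(\langle\theta,X_i\rangle^2)-n\,\mathbb Ef(\langle\theta,X\rangle^2)-n\theta^\top W\theta.$$
By (6), $e^{\psi_{3/2}(u)}\le1+\psi_1(u)$. As $\psi_1-f=-h_1/2$, we get $\mathbb Ee^{G(\theta)}\le e^{-\Phi(\theta)-n\theta^\top W\theta}$.

By Prékopa's theorem, marginals of log-concave functions are log-concave. The map $y\mapsto\int_Ue^{-\Phi(x+y)}dx$ on $U^\perp$ is thus log-concave and even, so it is largest at $y=0$. Consequently $\mathbb E\int e^G\le Z_UZ_\perp$, and with probability at least $1-e^{-t}$,
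$$\log\int e^G\le t+\log(Z_UZ_\perp).$$
For any $\theta_0$, Jensen's inequality with respect to the law of $\theta_0+\xi$ gives
$$\log\int e^G\ge\mathbb E_\xi G(\theta_0+\xi)+\mathbb E\Phi(\xi_U)+n\,\mathbb E[\xi^\top W\xi]+\log(Z_UZ_\perp).$$
On the same event, therefore,
$$\mathbb E_\xi G(\theta_0+\xi)+n\,\mathbb E[\xi^\top W\xi]\le t\qquad\text{for all }\theta_0.\tag{9}$$

*Step 3: from vectors to matrices.* Write $M=\sum_jv_jv_j^\top$, and average (9) over $\theta_0=\sum_j\sigma_jv_j$ with independent signs. By symmetry we may also multiply $\xi$ by an independent sign $\sigma_0$.

Given $\xi$ and $x$, the quantity $\langle\theta_0+\sigma_0\xi,x\rangle^2$ is a positive semidefinite quadratic form in the signs. Its trace is $u+w$, where $u=x^\top Mx$ and $w=\langle\xi,x\rangle^2$. Lemma 4.2 and concavity give
$$\mathbb E_\sigma\psi_{3/2}(\langle\theta_0+\sigma_0\xi,x\rangle^2)\ge\psi_{9/2}(u+w)\ge\psi_9(u)+\psi_9(w),$$
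$$\mathbb E_\sigma f(\langle\theta_0+\sigma_0\xi,x\rangle^2)\le f(u+w)\le f(u)+w.$$
Substituting into (9), we obtain
$$\sum_i\psi_9(X_i^\top MX_i)\le n\,\mathbb Ef(X^\top MX)+n\langle M,W\rangle+t+\Big(n\,\mathbb Ew-\sum_i\mathbb E_\xi\psi_9(\langle\xi,X_i\rangle^2)\Big).$$

*Step 4: removing the smoothing.* The last bracket does not depend on $M$. By Jensen's inequality and (6),
$$\mathbb E\exp\big(-\mathbb E_\xi\psi_9(\langle\xi,X\rangle^2)\big)\le1-\mathbb E\psi_{10}(w).$$
With probability at least $1-e^{-t}$, the bracket is therefore at most $n\,\mathbb Eh_{10}(w)+t$. Together with (8), this proves (7). ∎

We use the lemma with two choices of $U$. Taking $U=\mathbb R^d$ gives $W=0$ and $D=d$. The *spectral choice* takes $\lambda=\lambda_k/4$ and lets $U$ be spanned by the eigenvectors with $\lambda_j\ge\lambda_k/2$. By the definition of $d_k$ and by (1), it gives
$$D\le2d_k,\qquad\langle M,W\rangle\le\mathcal E(M)/2\quad\text{for all }M\in\mathcal F_k.\tag{10}$$

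**The proof of Theorem 3.1.** Fix $x$ and let $z=O^\top x$. Then $x^\top P_\sigma x=\sigma^\top N\sigma$ with $N=\mathrm{diag}(z)P^\circ\mathrm{diag}(z)\succeq0$, and $\mathrm{Tr}N=x^\top\widehat Mx$. By Lemma 4.2,
$$\widetilde r_{\widehat\gamma}(\widehat P)\ge\mathbb E_\sigma\widetilde r_{\widehat\gamma}(P_\sigma)\ge\widetilde r_{3\widehat\gamma}(\widehat M).$$
Let $\gamma$ attain the minimum in $e_L(Q)$. Since $(Q,\gamma)$ is feasible in Step 1 and $L\ge t+m$, Lemma 4.1 shows that with probability at least $1-e^{-t}$,
$$\widetilde r_{\widehat\gamma}(\widehat P)-\frac L{\widehat\gamma n}\ge\widetilde r_{3\gamma}(Q)-\frac L{\gamma n}\ge r(Q)-e_L(Q).\tag{11}$$
This is the only place where the estimator has to be accurate, and it concerns the comparator alone.

In case (a), Lemma 4.3 with $U=\mathbb R^d$ bounds the left-hand side of (11) by $r(\widehat P)$. In case (b), the spectral choice bounds it by $r(\widehat P)+\mathcal E(\widehat P)/2$, and we take $Q=P^*$. The total failure probability is at most $3e^{-t}=\delta$.

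Finally, $B_\gamma(Q)\le\gamma^{p/2-1}K_p(Q)^{p/2}$, and the choice $\gamma=(L/n)^{2/p}/K_p(Q)$ gives (3). ∎

## 5 Lower bounds

For finite $p$, our rates are slower than those available under equivalence of moments. The next result, proved in Appendix C, shows that this is unavoidable.

**Theorem 5.1.** *Let $k=1$, $d\ge2$, $p\in(2,\infty]$, $K\ge1$ and $g\in(0,1/2]$, with $m=0$ if $p>4$. Put $\ell=d+\log(1/\delta)+m$ and*
$$\epsilon=\begin{cases}K(\ell/n)^{1-2/p}/g,&p\le4,\\ K\big(\ell/(ng^2)\big)^{1-2/p},&p>4.\end{cases}$$
*Suppose that $\epsilon\le1$. For every estimator, there are an adversary and a centered distribution with $\lambda_1\in[1,2]$, $\lambda_1-\lambda_2\ge g$ and $K_p(P^*)\le8K$ such that, with probability greater than $\delta$,*
$$\|\widehat P-P^*\|_F^2\ge\epsilon/C\qquad\text{and}\qquad\mathcal E(\widehat P)\ge g\epsilon/C.$$

On this class, Theorems 3.1–3.3 match the lower bound on the eigenvector error up to an absolute constant, jointly in $n$, $d$, $\delta$, $K$ and $g$. For $p\le4$ they also match it in $m$. In that range the optimal regret is $K(\ell/n)^{1-2/p}$ even when the gap is constant, so a gap does not lead to fast rates.

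## 6 Conclusion

We have shown that PCA needs tail assumptions only along the comparator, and we have identified the optimal rates for the leading eigenvector in this model. The example in the introduction shows that these guarantees cannot come from estimating the covariance in operator norm.

Some questions remain. Our lower bound covers only $k=1$, and we have not determined the best dependence on $m$ when $p>4$. The tuning in Theorem 3.3 uses the gap and the comparator's moments, and it would be useful to remove this requirement. Finally, we have not optimized constants or run experiments. Oja's streaming update $w\leftarrow(I+\eta xx^\top)w$ resembles Prod, which suggests looking for a one-pass algorithm with the same guarantees.

## References

- P. Abdalla and N. Zhivotovskiy (2022). Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.
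- N. Alon, L. Babai and A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*.
- J.-Y. Audibert and O. Catoni (2011). Robust linear least squares regression. *Ann. Statist.*
- O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*
- O. Catoni and I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- N. Chan and K.-H. Li (1983). Diagonal elements and eigenvalues of a real symmetric matrix. *J. Math. Anal. Appl.*
- Y. Cherapanamjeri, S. Hopkins, T. Kathuria, P. Raghavendra and N. Tripuraneni (2020). Algorithms for heavy-tailed statistics: Regression, covariance estimation, and beyond. *STOC*.
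- J. Depersin and G. Lecué (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*
- J. Duchi and H. Namkoong (2019). Variance-based regularization with convex objectives. *JMLR*.
- G. Gabbianelli, M. Papini and G. Neu (2022). Online learning with off-policy feedback. arXiv:2207.08956.
- G. Gabbianelli, G. Neu and M. Papini (2024). Importance-weighted offline learning done right. *ALT*.
- F. Han and H. Liu (2018). ECA: High-dimensional elliptical component analysis in non-Gaussian distributions. *JASA*.
- A. Horn (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.*
- A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia and K. Tian (2024). Black-box $k$-to-1-PCA reductions: Theory and applications. *COLT*.
- T. Kocák, G. Neu, M. Valko and R. Munos (2014). Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*.
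- W. Kong, R. Somani, S. Kakade and S. Oh (2020). Robust meta-learning for mixed linear regression with small batches. *NeurIPS*.
- G. Lecué and L. Neirac (2023). Learning with a linear loss function. arXiv:2310.17293.
- G. Li and Z. Chen (1985). Projection-pursuit approach to robust dispersion matrices and principal components. *JASA*.
- M. McCoy and J. Tropp (2011). Two proposals for robust PCA using semidefinite programming. *Electron. J. Stat.*
- S. Mendelson and N. Zhivotovskiy (2020). Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.*
- S. Minsker (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*
- J. Mourtada, T. Vaškevičius and N. Zhivotovskiy (2022). Distribution-free robust linear regression. *Math. Stat. Learn.*
- G. Neu (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
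- R. Oliveira and Z. Rico (2024). Improved covariance estimation: Optimal robustness and sub-Gaussian guarantees under heavy tails. *Ann. Statist.*
- R. Oliveira, Z. Rico and P. Thompson (2026). Robust dimension-free estimation of simple random tensors. arXiv:2609.00675.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- V. Vu, J. Cho, J. Lei and K. Rohe (2013). Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. *NeurIPS*.

## A The proof of Theorem 3.2

Let $\Lambda=1440d_k+18t+m$, and let $j^*$ be the first index with $L_{j^*}\ge2\Lambda$. Then $L_{j^*}\le4\Lambda\le Cn\alpha$. If $j^*>J$, then $\alpha\ge1/C$, and the claim follows from $\mathcal E(\widehat P)\le r(P^*)\le K_p(P^*)$.

Otherwise, write $P,\gamma,L$ for the quantities with index $j^*$, and set $e=e_L(P^*)$. By (11), Lemma 4.3 and (10), with probability at least $1-3e^{-t}$,
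$$r(P^*)-e\le r(P)+\frac{\mathcal E(P)}2-\frac{B_\gamma(P)}{18}-\frac L{2\gamma n}.$$
Equivalently,
$$\frac{\mathcal E(P)}2+\frac{B_\gamma(P)}{18}+\frac L{2\gamma n}\le e.\tag{12}$$
So this candidate has both small regret and small bias.

Now condition on the corrupted first block, and apply Lemma 4.1 to the second. Its upper bound, with $2^jt$ in place of $t$, gives $S_j\le r(P_j)$ for all $j$, except with probability $\sum_{j\ge1}e^{-2^jt}\le e^{-t}$. Its lower bound gives
$$S_{j^*}\ge r(P)-2B_\gamma(P)-\frac{2L}{\gamma n},$$
except with probability $e^{-t}$. On these events $r(\widehat P)\ge\max_jS_j\ge S_{j^*}$, so (12) yields
$$\mathcal E(\widehat P)\le\mathcal E(P)+2B_\gamma(P)+\frac{2L}{\gamma n}\le36e.$$
The total failure probability is at most $5e^{-t}=\delta$. Inequalities (3) and (2) finish the proof. ∎

## B The proof of Theorem 3.3

Multiplying the data by $\sqrt\gamma$, we may assume that $\gamma=1$. With $c=1/80$, we then have $\tau\le cg/\lambda_1\le c$ and $\psi_1\le\varphi\le1+\tau$. Write $[a]=\max\{-1,\min\{a,1\}\}$.

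**Lemma B.1.** *Let $u,q\ge0$ satisfy $|\sqrt u-\sqrt q|\le\sqrt\tau$, and let $a\in[0,\tau]$. Then*
$$\varphi(u)-a\le[u-a-q]+(1+2\tau)\psi_{1/8}(q).$$

*Proof.* If $q\ge4$, the right-hand side is at least $-1+8/3\ge1+\tau$.

If $q<4$, then $|u-a-q|\le2\tau+4\sqrt\tau\le1$, so the clipping is inactive. It remains to show that
$$q-h_1((u-\tau)_+)\le(1+2\tau)\psi_{1/8}(q).$$
For $q\le16\tau$, this follows from $q=(1+q/8)\psi_{1/8}(q)$. For $q>16\tau$, we have $u-\tau\ge9q/16-q/16=q/2$, and
$$h_1(q/2)=\frac{q^2}{4+2q}\ge\frac{q^2}{8+q}=h_{1/8}(q).\qquad∎$$

**A pointwise decomposition.** Let $R=I-P^*$, and define
$$X'=\begin{cases}RX,&u^*\le\tau,\\X,&u^*>\tau,\end{cases}\qquad Z=XX^\top-X'X'^\top.$$
Put $\Sigma'=\mathbb E[X'X'^\top]$ and $H=\mathbb E[h_1(u^*)\mathbb 1\{u^*>\tau\}]$. Note that $X'^\top P^*X'=u^*\mathbb 1\{u^*>\tau\}$. We claim that for every $M\in\mathcal F_k$,
$$\varphi(X^\top MX)-\varphi(u^*)\le[\langle M-P^*,Z\rangle]+(1+2\tau)\psi_{1/8}(X'^\top MX')-\psi_1(X'^\top P^*X').\tag{13}$$

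If $u^*\le\tau$, this is Lemma B.1 with $u=X^\top MX$, $q=X'^\top MX'$ and $a=u^*$. The hypothesis holds because $\|M^{1/2}P^*X\|\le\sqrt\tau$. If $u^*>\tau$, then $Z=0$. In that case, apply the lemma with $q=u$ and $a=0$, and use $\varphi(u^*)\ge\psi_1(u^*)$.

Fix $\Delta>0$ and $t=\log(4/\delta)$, and let $\mathcal M=\{M\in\mathcal F_k:\mathcal E(M)\le\Delta\}$. By (2), every $M\in\mathcal M$ has $\langle M,R\rangle\le\Delta/g$ and $\|M-P^*\|_F^2\le2\Delta/g$. Let $\mathbb E_n$ denote the average over the clean sample. We bound the averages of the three terms of (13) uniformly over $\mathcal M$.

**The first term.** On $\{u^*\le\tau\}$ we have $Z=(P^*X)X^\top+(RX)(P^*X)^\top$. Hence $\mathbb E\|Z\|_F^2\le2\tau\,\mathrm{Tr}\Sigma$, and for symmetric $A$,
$$\mathbb E\langle A,Z\rangle^2\le\tau\,\mathbb E\|A(I+R)X\|^2\le4\tau\lambda_1\|A\|_F^2.$$
In particular, $\mathbb E\langle M-P^*,Z\rangle^2\le8c\Delta$ on $\mathcal M$.

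Let $S=\sup_{\mathcal M}(\mathbb E_n-\mathbb E)[\langle M-P^*,Z\rangle]$. Symmetrization and the contraction inequality give
$$\mathbb ES\le2\sqrt{\frac{2\Delta}g}\sqrt{\frac{\mathbb E\|Z\|_F^2}n}\le4\sqrt{\frac{c\Delta d_1}n}.$$
For functions with values in $[-1,1]$ and variance at most $v$, Talagrand's inequality (Bousquet, 2002) gives $S\le2\mathbb ES+\sqrt{2vt/n}+Ct/n$ with probability at least $1-e^{-t}$. Here this is at most $6c\Delta+C\alpha$. Using also $[a]\le a+a^2$, we get
$$\mathbb E_n[\langle M-P^*,Z\rangle]\le\langle M-P^*,\Sigma-\Sigma'\rangle+14c\Delta+C\alpha.\tag{14}$$

**The second term.** Apply Lemma 4.3 to the clean copies of $X'$, with the spectral choice of $U$ and $\lambda$ determined by $\Sigma$. Since $\Pi X'=\Pi X$, we still have $D\le2d_k$. With probability at least $1-2e^{-t}$,
$$\mathbb E_n\psi_{1/8}(X'^\top MX')\le\langle M,\Sigma'\rangle+\mathcal E(M)/2+C\alpha.$$
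To handle the factor $1+2\tau$, observe that
$$X'^\top MX'\le2u^*\mathbb 1\{u^*>\tau\}+2(RX)^\top M(RX),$$
and that $\tau u\le2h_1(u)$ for $u>\tau$. Thus
$$2\tau\langle M,\Sigma'\rangle\le8H+4\tau\lambda_1\Delta/g\le8H+4c\Delta.$$
It follows that
$$(1+2\tau)\,\mathbb E_n\psi_{1/8}(X'^\top MX')\le\langle M,\Sigma'\rangle+\mathcal E(M)/2+8H+5c\Delta+C\alpha.\tag{15}$$

**The third term.** Lemma 4.1, applied to $X'$ and $P^*$, gives with probability at least $1-e^{-t}$
$$\mathbb E_n\psi_1(X'^\top P^*X')\ge\langle P^*,\Sigma'\rangle-2H-t/n.\tag{16}$$

**Putting the terms together.** Let $F(M)=\frac1n\sum_i\varphi(Y_i^\top MY_i)$. Corruptions change $F(M)-F(P^*)$ by at most $4m/n$. By (13)–(16), there is an absolute constant $C_0$ such that, with probability at least $1-\delta$,
$$F(M)-F(P^*)\le-\mathcal E(M)/2+19c\Delta+10H+C_0\alpha\qquad\text{for all }M\in\mathcal M.$$
Choose $\Delta=40H+4C_0\alpha$. Since $19c<1/4$, the right-hand side is negative whenever $\mathcal E(M)=\Delta$.

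If $\mathcal E(\widehat M)>\Delta$, the segment from $P^*$ to $\widehat M$ contains such an $M$. Concavity gives $F(M)\ge F(P^*)$ on this segment, a contradiction. Hence $\mathcal E(\widehat M)\le\Delta$. As $\widehat P$ is a nearest point of $\mathcal P_k$ to $\widehat M$,
$$\|\widehat P-P^*\|_F^2\le4\|\widehat M-P^*\|_F^2\le8\Delta/g.$$
Undoing the scaling proves (4).

For $4\le p<\infty$, the expectation in (4) is at most $\gamma K^{p/2}\tau^{2-p/2}$. For $p=\infty$ it vanishes, because $\tau=K$. With the stated parameters, both this expectation and $\alpha/\gamma$ are at most $80K\bar g(\alpha/\bar g^2)^{1-2/p}$, which proves (5). ∎

## C The proof of Theorem 5.1

Let $\mu=1$ if $p\le4$, and $\mu=g$ otherwise. Set $\rho=\ell/(n\mu^2)$, so that $\epsilon=K\rho^{1-2/p}\mu/g$. The assumption $\epsilon\le1$ implies $K\rho^{1-2/p}\le1$ and $\rho\le1$. Let $d'=d-1$, and let $c_0\le1/2$ be a small absolute constant.

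**The distributions.** For $s\in\{\pm1\}^{d'}$, define $\mathbb P_s$ as follows. Independently draw a uniform index $J\in[d']$, a uniform sign $\varepsilon$, and $I\sim\mathrm{Bernoulli}(\rho/2)$. Then draw a sign $\varepsilon'$ with conditional mean $c_0\mu s_J\varepsilon I$, and put
$$X=a_I\,\varepsilon\, e_d+b_I\sqrt{d'}\,\varepsilon'e_J,\qquad a_1^2=K\rho^{-2/p},\quad b_1^2=\frac g{\mu\rho}.$$
Both $\rho a_1^2/2$ and $\rho b_1^2/2$ are at most $1/2$. We can therefore choose $a_0,b_0\in[0,\sqrt2]$ so that $\mathbb Ea_I^2=1$ and $\mathbb Eb_I^2=1-g$. Note that $a_1/b_1=\sqrt\epsilon$.

The vector $X$ is centered. With $w=(s/\sqrt{d'},0)$, its covariance is
$$\Sigma=(1-g)I_d+g\,e_de_d^\top+\beta(e_dw^\top+we_d^\top),\qquad\beta=\frac{c_0\rho\mu a_1b_1}2=\frac{c_0g\sqrt\epsilon}2.$$
Hence $\lambda_1\in[1,2]$ and $\lambda_2\le1-g$. The leading eigenvector is $v_s=e_d\cos\omega+w\sin\omega$, where $\tan2\omega=c_0\sqrt\epsilon$. This gives
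$$c_0\sqrt\epsilon/4\le\sin\omega\le c_0\sqrt\epsilon/2.$$
We have $|\langle v_s,X\rangle|\le a_I+b_I\sin\omega$, which is at most $2a_1$ if $I=1$ and at most $2$ if $I=0$. Therefore $K_p(P^*)\le4a_1^2\rho^{2/p}+4\le8K$.

**Reduction to testing.** If $s$ and $s'$ differ in at least $d'/8$ coordinates, then
$$\|v_sv_s^\top-v_{s'}v_{s'}^\top\|_F^2\ge2(1-\langle v_s,v_{s'}\rangle)\ge\tfrac12\sin^2\omega\ge c_0^2\epsilon/32.$$
An estimate with squared error below $c_0^2\epsilon/128$ thus identifies $s$ within any family separated in this way. Two signs with means $\pm\eta$, where $\eta\le1/2$, have relative entropy at most $4\eta^2$. Consequently,
$$n\,\mathrm{KL}(\mathbb P_s\|\mathbb P_{s'})\le2c_0^2\ell.$$

We now use the standard testing bounds in Tsybakov (2009, Chapter 2). Let $d_0$ be a large absolute constant. At least one of the following cases applies, and in each we take $c_0$ small enough.

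1. *$d\ge d_0$ and $\ell\le3d$.* The Varshamov–Gilbert bound gives a separated family of size at least $2^{d'/8}$. By Fano's inequality, some member is misidentified with probability at least
$$1-\frac{6c_0^2d+\log2}{(d'/8)\log2}\ge\frac12.$$

2. *$\ell\le3d_0\log(1/\delta)$.* By the Bretagnolle–Huber inequality, one of $s$ and $-s$ is misidentified with probability at least $\frac14e^{-2c_0^2\ell}\ge\frac14\delta^{1/4}>\delta$.

3. *$\ell\le3d_0m$.* Here $m>0$, so $\mu=1$. Under a maximal coupling of each pair of points, samples from $\mathbb P_s$ and $\mathbb P_{-s}$ differ in $c_0\ell/2\le m/2$ positions on average. Under $\mathbb P_s$, let the adversary generate the coupled sample and replace the first $m$ discrepancies. Under $\mathbb P_{-s}$, let it do nothing. The observed samples then coincide with probability at least $1/2$, so one of $s$ and $-s$ is misidentified with probability at least $1/4>\delta$.

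This proves the bound on $\|\widehat P-P^*\|_F^2$. The bound on the regret follows from (2). ∎
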